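# Primal View on Belief Propagation by Two Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Werner (2010) showed that fixed points of loopy belief propagation (BP) are the stationary points of the Bethe log-partition function on the space of reparameterizations, and that these points are saddles. We give a proof that does not compute the gradient, solve a linear system or change coordinates. We write down the exact change of the function when a single state of a single variable is reweighted. One substitution into this formula shows that fixed points are stationary, and a second shows the converse. The saddle property follows from the same formula. The original statement fails if a variable with two or more states lies in only one hyperedge. Our proof covers all hypergraphs and yields the original statement whenever it is true.

## 1 Introduction

Belief propagation (Pearl, 1988; Kschischang et al., 2001) approximates the marginals of a graphical model by local distributions, called beliefs, which it tries to make mutually consistent. By (Yedidia et al., 2005), its fixed points correspond to constrained stationary points of the Bethe free energy, a function of the beliefs.

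The fixed points can also be described through local log-partition functions. Descriptions of this kind appear in (Minka, 2001; Ikeda et al., 2004; Mézard & Montanari, 2009, Ch. 14; Watanabe, 2010, §2.3.3). Our subject is the one in (Werner, 2010, Theorem 2): a parameter vector is a BP fixed point exactly when a certain combination $\tilde F$ of local log-partition functions is stationary under reparameterizations. Peltre (2022, Theorem 3) proved a version for Kikuchi approximations, which allows for vanishing counting numbers.

The proofs by Werner and Peltre have two stages. The first computes the gradient of $\tilde F$, in which the consistency equations appear mixed together. The second separates the equations by linear algebra.

We avoid both stages by restricting $\tilde F$ to a different line for each implication. Along the first line, one hyperedge at a variable is left unchanged, and at a fixed point the changes of all remaining terms cancel exactly. Along the second line, all hyperedges but one are left unchanged, and the slope is a multiple of a single consistency error.

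The proof is in §4.2 and relies on no cited result. Variables that lie in only one hyperedge are discussed in §4.3, and earlier proofs in §4.4.

## 2 Log-partition functions

A real function $g$ on a finite set has the log-partition function $F=\log\sum_y e^{g(y)}$ and defines the distribution $e^{g(y)-F}$. Take an event of probability $p$ and add $t$ to $g$ on this event. A fraction $p$ of the sum $\sum_y e^{g(y)}$ is multiplied by $e^t$ and the rest is unchanged. Hence $F$ increases by

$$K_p(t)=\log(1-p+pe^t). \tag{1}$$

This function satisfies

$$K_p(0)=0,\qquad K_p'(0)=p,\qquad K_p''(0)=p(1-p). \tag{2}$$

## 3 Gibbs distribution

We use the notation of (Werner, 2010). Let $(V,E)$ be a finite hypergraph whose hyperedges have at least two elements. Each variable $v\in V$ has a finite non-empty set $X_v$ of states, and $x_a$ denotes a joint state of the variables in $a\in E$. Let $n_v$ be the number of hyperedges containing $v$. We call $v$ a *leaf* if $n_v=1$.

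A row vector $\theta$ of real numbers $\theta_v(x_v)$ and $\theta_a(x_a)$ defines the Gibbs distribution, proportional to $\exp[\sum_v\theta_v(x_v)+\sum_a\theta_a(x_a)]$.

Given real numbers $\alpha_{av}(x_v)$ for $v\in a\in E$, the *homogeneous reparameterization* $\theta'=\theta+\alpha A$ is

$$\theta'_v(x_v)=\theta_v(x_v)-\sum_{a\ni v}\alpha_{av}(x_v),\qquad \theta'_a(x_a)=\theta_a(x_a)+\sum_{v\in a}\alpha_{av}(x_v). \tag{3}$$

These formulas define the matrix $A$. They do not alter the Gibbs distribution.

## 4 Belief propagation

Each variable and each hyperedge has a *local exponent*,

$$g_v(x_v)=\theta_v(x_v),\qquad g_a(x_a)=\theta_a(x_a)+\sum_{v\in a}\theta_v(x_v). \tag{4}$$

As in §2, these have log-partition functions $F^v(\theta)$, $F^a(\theta)$ and define distributions $p^v$, $p^a$, the beliefs. The *Bethe log-partition function* is

$$\tilde F(\theta)=\sum_{a\in E}F^a(\theta)-\sum_{v\in V}(n_v-1)F^v(\theta). \tag{5}$$

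### 4.1 Fixed points and stationary points

We call $\theta$ *consistent at* $v$ if

$$\sum_{x_{a\setminus v}}p^a(x_a)=p^v(x_v)\qquad\text{for all }a\ni v,\ x_v\in X_v. \tag{6}$$

A *BP fixed point* is a vector that is consistent at every variable. Werner writes this condition as $A\tilde m(\theta)=0$, where $\tilde m(\theta)$ is the vector of beliefs.

We call $\theta$ *stationary* if all partial derivatives of the smooth function $\alpha\mapsto\tilde F(\theta+\alpha A)$ vanish at $\alpha=0$, or equivalently if all its directional derivatives vanish there. Werner writes this condition as $A\,[\mathrm d\tilde F(\theta)/\mathrm d\theta]=0$.

### 4.2 Primal interpretation

**Theorem 1.** *For every hypergraph and every $\theta$, each of these conditions implies the other:*

- *$\theta$ is consistent at every variable that is not a leaf.*
- *$\theta$ is stationary.*

*In particular, if no leaf has more than one state, then $\theta$ is a BP fixed point if and only if it is stationary.*

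*Proof.* Fix a variable $v$ and a state $s\in X_v$. Let $p$ be the probability of the event $x_v=s$ under $p^v$, and let $q_b$ be its probability under $p^b$, for $b\ni v$. Condition (6) for this state says that every $q_b$ equals $p$.

Choose numbers $t_b$ for $b\ni v$, with sum $t$. Put $\alpha_{bv}(s)=-t_b$ and set all other components of $\alpha$ to zero. By (3) and (4), on the event $x_v=s$ this adds $t$ to $g_v$ and $t-t_b$ to $g_b$. There is no other change to the local exponents. So by (1),

$$\tilde F(\theta+\alpha A)-\tilde F(\theta)=\sum_{b\ni v}K_{q_b}(t-t_b)-(n_v-1)K_p(t). \tag{7}$$

The term of $b$ vanishes when $t_b=t$. Now fix $a\ni v$.

*Consistency implies stationarity.* Take $t_a=t$ and $t_b=0$ for $b\ne a$, so that only the coordinate $\alpha_{av}(s)$ varies. Then (7) equals

$$\sum_{b\ni v,\ b\ne a}\bigl[K_{q_b}(t)-K_p(t)\bigr]. \tag{8}$$

This is zero for all $t$, because either every $q_b$ equals $p$, or $v$ is a leaf and the sum is empty. Thus every partial derivative vanishes.

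*Stationarity implies consistency.* Take $t_b=t$ for all $b\ne a$, and $t_a=(2-n_v)t$ so that the sum is $t$. Then (7) equals

$$K_{q_a}\bigl((n_v-1)t\bigr)-(n_v-1)K_p(t). \tag{9}$$

Its slope at $t=0$ is $(n_v-1)(q_a-p)$. This slope is zero by stationarity, so $q_a=p$ unless $v$ is a leaf.

The last claim holds because (6) reads $1=1$ at a variable with one state. ∎

The first substitution gives more than was required: at a BP fixed point, $\tilde F(\theta+\alpha A)$ is constant along each whole coordinate axis of $\alpha$.

Formula (7) also yields the saddle property (Werner, 2010, Theorem 3), whose original proof rests on a Hessian computation that is not written out.

**Theorem 2.** *If some variable has $n_v\ge2$ and $|X_v|\ge2$, then the Hessian of $\alpha\mapsto\tilde F(\theta+\alpha A)$ is indefinite at each of its stationary points. If there is no such variable, the function is constant.*

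*Proof.* Replacing $\theta$ with $\theta+\alpha A$ moves the stationary point to $\alpha=0$. Take such a variable $v$, a state $s$, and distinct hyperedges $a,b\ni v$. By Theorem 1, all beliefs at $v$ give $s$ the same probability $p$. We have $0<p<1$ because beliefs are positive and $|X_v|\ge2$. If only $t_a$ and $t_b$ are non-zero, (7) equals

$$K_p(t_a)+K_p(t_b)-K_p(t_a+t_b).$$

By (2), its second derivative at the origin is $2p(1-p)>0$ in the direction $(1,-1)$ and $-2p(1-p)<0$ in the direction $(1,1)$.

If there is no such variable, every vector satisfies the first condition of Theorem 1, so the gradient in $\alpha$ vanishes everywhere. ∎

### 4.3 Leaves

In (Werner, 2010), the equivalence is stated with no condition on leaves. The condition in Theorem 1 is nevertheless necessary.

Consider any hypergraph with a leaf $v\in a$ that has $k\ge2$ states, and pick $s\in X_v$. Let $\theta_a(x_a)=\log2$ whenever $x_v=s$, and let all other components of $\theta$ be zero. Every one-variable marginal of every belief is uniform, except the marginal of $p^a$ on $v$. Hence $\theta$ is stationary by Theorem 1. It is not a BP fixed point, since $p^a$ gives $s$ the probability $2/(k+1)$ while $p^v$ gives it $1/k$. Thus Theorem 1 contains the original statement for exactly those models on which that statement is true.

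The discrepancy is easy to repair. Given a stationary $\theta$, put

$$\alpha_{av}(x_v)=\theta_v(x_v)-\log\sum_{x_{a\setminus v}}p^a(x_a)$$

for each leaf $v$ and its hyperedge $a$, and set the other components of $\alpha$ to zero. Only the local exponents of leaves change, and each leaf belief becomes the marginal of its hyperedge belief. So $\theta+\alpha A$ is a BP fixed point with the same hyperedge beliefs and the same value of $\tilde F$.

### 4.4 Relation to earlier proofs

Werner (2010) differentiates $\tilde F$ with respect to all components of $\theta$, rewrites the result in terms of the errors $q_b-p$, and applies the chain rule. This leads to the system $\sum_{b\ne a}(q_b-p)=0$, with one equation for each $a\ni v$. That it forces all errors to vanish is left to the reader, and this is the step that fails for $n_v=1$.

Peltre (2022) writes the gradient as a linear transform of the beliefs. Using Möbius inversion and a homological lemma, he shows that the transform fixes consistent vectors. For the converse he applies this fact to the gradient itself and cancels the invertible part of the transform. For factor graphs the lemma could be replaced with a direct check, but the gradient and the cancellation would remain. His theorem treats intersection-closed families of regions, which we do not consider. His notion of weak consistency already accounts for zero counting numbers, so we claim no novelty for the correction in §4.3.

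A third route works on an affine space of local natural parameters, as in (Ikeda et al., 2004; Watanabe, 2010). To reach Werner's statement this way, one identifies that space with the space of reparameterizations, eliminates its constraint, and differentiates. The line in our second substitution is a coordinate axis in that description. Its direction is also, up to scale, a column of the inverse of Werner's system. We need neither fact. In particular, we never have to show that these lines span the space of reparameterizations, because (8) settles the other implication without differentiation. Cancellations similar to (8) are familiar from the message form of the Bethe functional (Mézard & Montanari, 2009), and (1) is the standard cumulant generating function of a Bernoulli variable.

## 5 Conclusion

We have derived the primal interpretation of BP, its saddle property and its exact range of validity from the single identity (7). The results are essentially known and the earlier proofs are not long. The gain is that their gradient computation and linear algebra are replaced with two substitutions, and the only derivative evaluated in the proof of the main theorem is that of $\log(1-p+pe^t)$ at zero.
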